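# Arbitrary Reversals and NP-Hardness in Costly Brownian Search with Local Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral decision maker searches a Brownian payoff landscape between locations she has already observed, paying a positive cost per experiment. Gori and Khounsari [2026] show that discounted search has an optimal index policy when a fixed protocol, such as bisection, determines where each gap is sampled. We let the decision maker move the sample within an arbitrarily small neighborhood of the midpoint. Three results follow for every fixed discount factor and positive cost. First, for suitable past observations, the optimal choice between two fixed gaps follows any prescribed finite pattern as the best known payoff rises. Second, no continuous summary of the other observations, of bounded dimension, determines that choice. Third, for rational parameters, finding an optimal gap is NP-hard and computing the value to a requested number of bits is #P-hard. Only the observed data vary in these constructions. The results concern exact optimality: the payoff differences involved are exponentially small in the number of gaps.

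## 1 Introduction

What can be said about optimal search on a Brownian landscape when the searcher is long-lived and chooses where to experiment? The question goes back to the models of Jovanovic and Rob [1990] and Callander [2011]. Gori and Khounsari [2026] answer it under a *granularity constraint*, which lets the searcher pick a gap between past observations but not the point sampled inside it. A Gittins-index policy is then optimal. They also give four computer-assisted random-walk examples in which free choice of location upsets the index structure.

Those examples leave room for a simple theory of the Brownian model. Brownian motion might be indexable even though the lattice walk is not. An index might be restored by letting it depend on the best known payoff, or on a few other aggregate statistics. Failing that, optimal choices might still obey threshold rules, or at least be efficiently computable.

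We show that none of these holds as a general description of where a risk-neutral searcher with a positive experiment cost should search. It is enough that she can shift the sample slightly away from the midpoint of a gap.

Our main result, Theorem 1, concerns comparative statics. Take any finite sequence of the letters $A$ and $B$. There is a set of observations, containing two gaps $A$ and $B$, such that the uniquely optimal gap spells out this sequence along an increasing list of outside options. The two gaps never change, and the outside option carries no information about them. The construction is also compact: a sequence generated by a Boolean circuit needs a number of gaps proportional to the size of the circuit.

Theorem 2 shows that the choice between two gaps can require a continuous summary of the other observations whose dimension grows linearly with their number. Theorem 3 shows that choosing an optimal gap is NP-hard and that computing the value to high precision is #P-hard. All three theorems hold at every fixed discount factor, however small.

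The mechanism is insurance. If an experiment fails, the searcher falls back on her remaining gaps. The poorer they are, the further she shifts the experiment toward the better end of the current gap. A gap with equal endpoints offers no such insurance, so it is best used while many alternatives remain. If it is also slightly less attractive than the others, she would like to postpone it. The compromise is to use it when the probability that all later gaps fail is at a particular level. That probability is a product over gaps, so reaching the level is a subset-sum problem.

The results have limits. The states are constructed, and we do not claim that optimal search from a blank landscape reaches them. The stakes are exponentially small in the number of gaps, so good approximate rules are not excluded. We do not treat costless experiments or the single-peaked preferences of Callander [2011].

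### 1.1 Literature review

Tractable models of Brownian search restrict either the horizon or the choice of location. Garfagnini and Strulovici [2016] study agents who live for two periods, for whom a gap is valued by its own features and the best known payoff. Urgun and Yariv [2025] and Wong [2025] study long-lived agents who search contiguously. Gori and Khounsari [2026] is our starting point. In optimization, the Brownian prior goes back to Kushner [1964]. Calvin et al. [2017] and Grill et al. [2018] give fast-converging bisection algorithms, but do not address exact Bayes optimality.

With local control, a gap is a bandit superprocess, and index results for superprocesses need special conditions [Whittle, 1980, Glazebrook, 1982]. Doval [2018] shows how the rule of Weitzman [1979] fails when inspection is optional. Hardness is known for several relatives of Weitzman's problem, including general correlation [Chawla et al., 2020], order selection without recall [Agrawal et al., 2020], optional inspection [Fu et al., 2023], and shared costs [Vu et al., 2026].

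The closest in technique is Agrawal et al. [2020]. We borrow their idea of tying the natural priorities of all alternatives, so that the payoff depends only on a product over a subset. These earlier reductions design the payoff distributions or the costs. Here the prior, the cost and the discount factor are fixed, each gap has only three parameters, and every experiment creates two new gaps. To our knowledge, no hardness result was known for this model. The digit encoding we use is the classical one for subset sum [Karp, 1972]. Measuring information by the dimension of a continuous message follows Mount and Reiter [1974].

## 2 The Model of Brownian Search with Local Control

### 2.1 Search Environment

Payoffs are given by a Brownian path $\Psi$. We rescale locations so that its volatility is one. A *state* $S$ is a finite set of exact observations $(x,\Psi_x)$, and $m(S)$ is the highest observed payoff.

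Two consecutive observed locations bound a *gap*. Its *local state* is $g=(\ell,y_L,y_R)$, consisting of its length and endpoint payoffs. Given $S$, the paths in different gaps are independent Brownian bridges, whatever the drift of $\Psi$. The decision maker (DM) searches inside gaps. Remark 1 adds a frontier.

### 2.2 Local Control

In each period the DM either stops or selects a gap $g$ and a relative location $u$ from a Borel set $U\subseteq(0,1)$. She observes a normal payoff $Y$ with mean and variance
$$\mu=(1-u)y_L+uy_R,\qquad s^2=\ell u(1-u),$$
and the gap splits in two. The case $U=\{1/2\}$ is a granularity constraint, and $U=(0,1)$ is free choice.

**Assumption 1.** *The set $U$ contains an open interval around $1/2$.*

### 2.3 Payoffs and the Search Objective

The DM chooses experiments and a stopping time $\tau$ to attain
$$V(S)=\sup\ \mathbb E\Big[\sum_{t<\tau}\delta^t(\lambda Y_t-c)+\delta^\tau m(S_\tau)\Big],$$
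where $S_\tau$ is the state after $\tau$ experiments. The last term is zero if $\tau=\infty$.

**Assumption 2.** *$\delta\in(0,1]$, $c>0$, and $0\le\lambda\le1-\delta$.*

With $\lambda=0$ and $\delta<1$, this is the R&D objective of Gori and Khounsari multiplied by $1-\delta$, with the cost rescaled accordingly. With $\lambda=1-\delta$, the DM also consumes the payoff of each experiment. With $\delta=1$, it is undiscounted Bayesian optimization with a cost per evaluation.

Let $Q(S,g)$ be the supremum over policies that begin in gap $g$. A gap is *optimal by margin* $\Delta>0$ if its $Q$-value exceeds $m(S)$ and every other $Q$-value by at least $\Delta$. It is then *uniquely optimal*.

The primitives $(\delta,c,\lambda,U)$ are fixed throughout. All constants, including those in $O(\cdot)$, depend only on them.

## 3 Local Control and the Structure of Optimal Search

### 3.1 Reversals

Let $\mathcal C$ be a circuit of NAND gates with $p$ input bits and possibly some auxiliary input bits. It *accepts* $i\in\{0,\dots,2^p-1\}$ if it outputs 1 on the binary digits of $i$ for some values of the auxiliary bits. Its size $|\mathcal C|$ counts all inputs and gates. Every subset of $\{0,\dots,2^p-1\}$ is the accepted set of some circuit.

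**Theorem 1.** *Under Assumptions 1 and 2, for every circuit $\mathcal C$ there are states $S_0,\dots,S_{2^p-1}$ with $O(|\mathcal C|)$ gaps such that:*

(i) *The states differ only in the payoff $\rho_i=m(S_i)$ observed at one location, and $\rho_0<\rho_1<\cdots$.*

(ii) *Two gaps $A$ and $B$ are the same in all the states. At $S_i$, gap $A$ is optimal if $\mathcal C$ accepts $i$, and gap $B$ is optimal otherwise, in each case by margin $2^{-O(|\mathcal C|)}$.*

(iii) *If $\delta,c,\lambda$ are rational, then $S_i$ consists of rationals with $O(|\mathcal C|)$ bits and can be computed from $(\mathcal C,i)$ in polynomial time.*

Call the problem *indexable* if some function of local states has the property that an available opportunity maximizing it is always an optimal choice. Two fixed gaps then cannot each be uniquely optimal at some state containing both. Taking $\mathcal C$ to accept the odd integers gives the following.

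**Corollary 1.** *Under Assumptions 1 and 2, the problem is not indexable. With $O(p)$ gaps, the optimal choice can alternate $2^p-1$ times between two fixed gaps as the best known payoff rises.*

For $\delta<1$ and $U=\{1/2\}$, the index theorem of Gori and Khounsari permits no such reversal. Enlarging $U$ to any interval around $1/2$ permits every pattern.

### 3.2 Summaries of Outside Opportunities

One might try to repair the index by letting it depend on a few statistics of the rest of the landscape. Fix $d\ge1$. Consider states with $2d+9$ observations whose four rightmost observations are the endpoints of gaps $A$ and $B$. Call the other $2d+5$ observations the *outside data*.

**Theorem 2.** *Under Assumptions 1 and 2, let $\Sigma$ be any continuous map from outside data to $\mathbb R^d$. There are two states with the same local states of $A$ and $B$, the same best known payoff, and the same value of $\Sigma$, such that $A$ is uniquely optimal in one and $B$ in the other.*

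The outside data consist of $4d+10$ numbers. A summary that suffices for the decision can therefore compress them by at most a constant factor. In particular, the best known payoff, which suffices for a two-period agent, cannot be replaced by any fixed finite list of continuous statistics.

### 3.3 Computation

**Theorem 3.** *Fix primitives satisfying Assumptions 1 and 2, with $\delta,c,\lambda$ rational. The input is a state with rational observations.*

(i) *Finding an optimal action (stop, or which gap to explore) is NP-hard. For some constant $K$, so is finding an action whose value is within $2^{-Kn}$ of the optimum at states with $n$ gaps.*

(ii) *Computing $V(S)$ to within $2^{-k}$, with $k$ given in unary, is #P-hard under polynomial-time Turing reductions.*

The difficulty does not come from evaluating individual gaps. In the states we construct, the relevant features of each gap are computable in polynomial time.

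**Remark 1.** *Let $\delta<1$ and $\lambda=0$, as in the R&D model. Theorems 1 and 3 remain true if the DM can also expand a right frontier, with steps drawn from a fixed law that has a finite second moment.*

## 4 Search as a Scheduling Problem

This section gives the construction behind all three theorems. The lemmas are proved in Appendix A, and the remaining results in Appendix B.

### 4.1 Gaps Worth One Experiment

Put $b=\delta/\sqrt{2\pi}$ and $L=(2c/b)^2$. When the best known payoff is zero, a single midpoint experiment in the gap $g^\circ=(L,0,0)$ exactly breaks even.

Call a state *simple* if $m(S)\ge-c/100$ and its gaps are divided into a set $J$ of *main gaps*, of length at most $1.01^2L$, and *spacers*, of length at most $L/4$. In the *reduced problem*, each main gap may be sampled once and nothing else may be sampled. Its value satisfies $W(\varnothing,m)=m$ and
$$W(J,m)=\max\Big\{m,\ \max_{j\in J}W_j(J,m)\Big\},$$
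$$W_j(J,m)=\sup_{u\in U}\Big\{\lambda\mu-c+\delta\,\mathbb E\,W\big(J\setminus j,\ m\vee Y\big)\Big\},$$
where $\mu$ and $Y$ refer to location $u$ in gap $j$.

**Lemma 1.** *Let $S$ be simple and $m=m(S)$. Then $V(S)=W(J,m)$. Every main gap satisfies*
$$W_j(J,m)\le Q(S,j)\le\max\{W_j(J,m),\,V(S)-c/3\},$$
*and every spacer has $Q$-value at most $V(S)-c/3$.*

### 4.2 Three Characteristics of a Gap

Define the surplus from one experiment at fallback zero, and its discounted failure probability, by
$$h(g,u)=\lambda\mu-c+\delta\,\mathbb E Y^+,\qquad f(g,u)=\delta\,\mathbb P(Y<0).$$
Let $\phi_u$ be the density of $Y$. For $g$ near $g^\circ$, evaluate $h$, $f$ and their $u$-derivatives at the location $u(g)$ that maximizes $h$, and set
$$\kappa=-\log f,\qquad \psi=\frac{f_u}{\sqrt{2|h_{uu}|\,f(1-f)}},\qquad \nu=\delta\phi_{u(g)}(0).$$
We call $h$ the *surplus* of the gap, $\kappa$ its *size*, and $\psi$ its *responsiveness*. Responsiveness measures how cheaply the DM can change the failure probability by moving the sample. These three characteristics can be set independently.

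**Lemma 2.** *There is a compact neighborhood $\mathcal N$ of $g^\circ$ on which $u(g)$ is unique, $\ell<1.01^2L$, and $\delta/4\le f\le3/4$. There are rationals $\bar\kappa$ and $r\in(0,1/20]$ such that every triple $(h,\kappa,\psi)$ with*
$$|h|\le r,\qquad|\kappa-\bar\kappa|\le r,\qquad|\psi|\le r$$
*is realized by a gap in $\mathcal N$ whose endpoint payoffs are at most $-r$. This gap depends continuously on the triple and has $y_L=y_R$ when $\psi=0$. For rational $\delta,c,\lambda$, it can be computed to $k$ bits in time polynomial in $k$.*

Note that $\bar\kappa\ge\log(4/3)>5r$.

### 4.3 The Value of an Ordering

For a set $J$ of gaps in $\mathcal N$, let $F=\prod_{k\in J}f_k$. Given an ordering $\pi$ of $J$, let $P_k$ be the product of $f$ over the gaps before $k$, and let $R_k$ be the product over those after $k$. Thus $P_kf_kR_k=F$. Define
$$\Omega(\pi,w)=\sum_{k\in J}\Big[P_kh_k+Fw^2\psi_k^2(1-f_k)R_k\Big].$$

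**Lemma 3.** *Let $\varepsilon$ be below a sufficiently small constant. Let $J$ be a nonempty finite set of gaps in $\mathcal N$ with $-2\varepsilon^2\le h_k\le0$. Then $W(J,y)=y$ for $y\ge0$. For $w\in[\varepsilon/2,\varepsilon]$ and $j\in J$, we have $W_j(J,-w)\ge-w+\varepsilon/10$ and*
$$W_j(J,-w)=-Fw+\frac{Fw^2}{2}\sum_{k\in J}\frac{\nu_k}{f_k}+\max_{\pi\text{ starting with }j}\Omega(\pi,w)+O(\varepsilon^3).$$
*The error is uniform in the number of gaps.*

Only $\Omega$ depends on the order. Its first part favors exploring high-surplus gaps early. Its second part, the gain from insurance, favors exploring responsive gaps late.

### 4.4 Hitting a Target

Take $n\ge2$ sizes $\kappa_j\in[\bar\kappa,\bar\kappa+r]$, two of which are labeled $A$ and $B$. Take also $T\ge0$, $t\in[0,1/2]$, $\eta\in[0,1/8]$, and a small $\varepsilon>0$. Put $f_0=e^{-\bar\kappa}$ and $G=r^2(1-f_0)$. Use Lemma 2 to build the following main gaps, each with surplus $h_j=\varepsilon^2\big(\alpha_j-(1-f_j)\big)$:

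- There are $n$ *sloped* gaps, with the given sizes and $\psi_j=r$. They have $\alpha_A=2\eta$, $\alpha_B=\eta$, and $\alpha_j=0$ otherwise.
- There is one *level* gap, labeled $0$, with size $\bar\kappa$, $\psi_0=0$, and $\alpha_0=-f_0Ge^{-2T}$.

The state begins with the observation $(0,\rho)$, where $\rho=-w$ and $w=\varepsilon e^{-t}$. It then alternates spacers of a fixed rational length with the main gaps, placing $A$ and $B$ last. For small $\varepsilon$ this state is simple, its best payoff is $\rho$, and Lemma 3 applies.

Given an ordering, let $Z$ be the set of gaps after the level gap, and let $\kappa(Z)$ be their total size. Then $R_0=e^{-\kappa(Z)}$ and $P_0=Fe^{\kappa(Z)}/f_0$. Both $\sum_k(1-f_k)P_k$ and $\sum_k(1-f_k)R_k$ telescope to $1-F$. After these sums are taken, the level gap leaves the correction
$$\varepsilon^2\alpha_0P_0-FGw^2R_0=-\varepsilon^2FG\big(e^{\kappa(Z)-2T}+e^{-\kappa(Z)-2t}\big).$$
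Therefore
$$\Omega=(1-F)(Fr^2w^2-\varepsilon^2)-2\varepsilon^2FGe^{-T-t}\cosh\big(\kappa(Z)-T+t\big)+\varepsilon^2\eta\,(2P_A+P_B).\tag{1}$$

The DM thus wants the sizes in $Z$ to add up to $T-t$, and her outside option moves this target. Call a set $Z$ of sloped gaps *exact* if $\kappa(Z)=T-t$.

**Proposition 1.** *Let $\theta\in(0,1]$. Suppose that an exact set exists, that every exact set contains exactly one of $A$ and $B$, and that every other set satisfies $|\kappa(Z)-T+t|\ge\theta$. Let*
$$0<\eta\le\tfrac16(\delta/4)^{n+1}Ge^{-T-1/2}\theta^2,\qquad 0<\varepsilon\le\varepsilon_0\eta,$$
*where $\varepsilon_0$ is a sufficiently small constant. Then $A$ is optimal if some exact set omits $A$, and $B$ is optimal otherwise, in each case by margin $\eta\varepsilon^2/8$. This remains true if $\rho$ and the coordinates of the main gaps are rounded to within $\varepsilon^5$.*

## Appendix A The Reduced Problem

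### A.1 Proof of Lemma 1

The reduced policies are feasible, which gives the lower bounds. We prove the upper bounds by constructing a supermartingale.

*Step 1: a bound for any experiment.* Induction on $|J|$ shows that $W(J,\cdot)$ is nondecreasing, convex and 1-Lipschitz, that $W(J,m)\ge m$, and that $W$ is nondecreasing in $J$.

Suppose that $m\ge-c/100$ and that an experiment has $\mu\le m$. Then $\delta\,\mathbb E(Y-m)^+\le bs$, so
$$\lambda\mu-c+\delta\,\mathbb EW(J,m\vee Y)\le\lambda m-c+\delta W(J,m)+bs\le W(J,m)-0.99c+bs.\tag{2}$$
The last step uses $\lambda m-(1-\delta)W\le-(1-\delta-\lambda)m\le c/100$. Both suppositions hold at every state reachable from $S$, with $m$ the current best payoff.

*Step 2: a potential.* At such a state, let $J$ be the set of main gaps not yet sampled. Call any other gap *long* if its length exceeds $0.99^2L$, and *short* otherwise. Define
$$\widetilde V=W(J,m)+0.02c\cdot(\text{number of long gaps}).$$
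The *drift* of an experiment is its expected flow payoff, plus $\delta$ times the expected new $\widetilde V$, minus the old $\widetilde V$. An experiment creates at most one long gap. Recalling that $b\sqrt L=2c$, we consider four cases.

(a) *It creates a long gap.* The other new gap has length at most $0.04L$. Hence $s^2\le0.04L$ and $bs\le0.4c$. By (2) and monotonicity in $J$, the drift is at most $-0.99c+0.4c+0.02c<-c/3$.

(b) *It samples a long gap and creates none.* Here $bs\le1.01c$, and one long gap disappears. By (2), the drift is at most zero.

(c) *It samples a short gap.* Here $bs\le0.99c$, so the drift is at most zero. For a spacer, $bs\le c/2$ and the drift is below $-c/3$.

(d) *It samples $j\in J$ and creates no long gap.* The drift is at most $W_j(J,m)-W(J,m)\le0$.

*Step 3: verification.* Under any policy, accumulated discounted payoffs plus $\delta^t\widetilde V$ form a supermartingale. Stop it at $\tau\wedge t$, use $\widetilde V\ge m$, and let $t\to\infty$. All observed payoffs are bounded by the integrable variable $\sup|\Psi|$, taken over the bounded search domain. Dominated convergence therefore applies when $\delta<1$. When $\delta=1$, we have $\lambda=0$, and monotone convergence handles the costs.

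Initially there are no long gaps, so $V(S)\le W(J,m)$. Retaining the drift of the first experiment gives the bounds on $Q$. □

### A.2 Proof of Lemma 2

*Step 1: the maximizer.* The function $h(g^\circ,u)=-c+b\sqrt{Lu(1-u)}$ has a unique, nondegenerate maximum of zero at $u=1/2$. Moreover, $h$ is jointly continuous for $u\in[0,1]$ and smooth for $u\in(0,1)$. We can therefore choose $\mathcal N$, a closed interval $U_0\subset U$ centered at $1/2$, and $k_0>0$ such that, for all $g\in\mathcal N$,
$$h_{uu}\le-k_0\ \text{ on }U_0,\qquad h(g,u)\le h(g,u(g))-k_0\ \text{ off }U_0,\tag{3}$$
and $u(g)$ lies in the middle half of $U_0$. The implicit function theorem makes $u(g)$ smooth. Since $f=\delta/2$ at $g^\circ$, shrinking $\mathcal N$ gives the bounds on $\ell$ and $f$.

*Step 2: the Jacobian.* Use the coordinates $\ell$, $\bar y=(y_L+y_R)/2$ and $\xi=y_R-y_L$. When $\xi=0$, symmetry gives
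$$u(g)=\tfrac12,\qquad\psi=0,\qquad f=\delta\,\Phi(-2\bar y/\sqrt\ell),$$
where $\Phi$ is the standard normal distribution function. Hence, at $g^\circ$,
$$\partial_\ell h=\frac b{4\sqrt L}\neq0,\qquad\partial_\ell\kappa=0,\qquad\partial_{\bar y}\kappa\ne0,\qquad\partial_\ell\psi=\partial_{\bar y}\psi=0.$$
In general,
$$f_u=-\delta\,\Phi'(\mu/s)\Big(\frac\xi s-\frac{\mu s_u}{s^2}\Big).$$
Along $\ell=L$, $\bar y=0$, we have $\mu=\xi(u(g)-\tfrac12)=O(\xi^2)$. Thus $f_u=-2b\xi/\sqrt L+O(\xi^2)$, and $\partial_\xi\psi\ne0$ at $g^\circ$.

The Jacobian of $(\ell,\bar y,\xi)\mapsto(h,\kappa,\psi)$ is therefore triangular and nonsingular. This map is a local diffeomorphism, and it carries $\{\xi=0\}$ locally onto $\{\psi=0\}$.

*Step 3: the box.* Choose a rational $\bar\kappa$ with $e^{-\bar\kappa}$ slightly above $\delta/2$. The gap with triple $(0,\bar\kappa,0)$ has $\xi=0$, and the formula for $f$ gives $\bar y<0$. By continuity, every sufficiently small rational $r$ has the stated properties.

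*Step 4: computation.* The pair $(g,u(g))$ solves four equations, which prescribe $h,\kappa,\psi$ and set $h_u=0$. Their Jacobian is nonsingular by Steps 1 and 2. For small $r$, Newton's iteration with a fixed rational approximation of the inverse Jacobian is a contraction of a fixed ball, uniformly over the box. It gives $k$ bits in $O(k)$ steps. Each step evaluates arithmetic operations, square roots, $\exp$, $\log$ and $\Phi$ on fixed compact ranges away from singularities, which takes polynomial time. □

### A.3 Proof of Lemma 3

For $y\ge0$, we have $\lambda\mu-c+\delta\,\mathbb E(y\vee Y)\le h(g,u)+\delta y\le y$. Induction gives $W(J,y)=y$.

*Step 1: one experiment.* Fix $j\in J$ and $w\in[0,\varepsilon]$. Put $R=F/f_j$ and $H(y)=W(J\setminus j,y)$. Suppose that $|H(y)-Ry|\le e$ on $[-\varepsilon,0]$, where $e\le\varepsilon$. The payoff from location $u$ is exactly
$$h(g_j,u)+f(g_j,u)H(-w)+\delta\int_{-w}^0\big(H(y)-H(-w)\big)\phi_u(y)\,dy.\tag{4}$$

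Since $-\varepsilon\le H\le0$ on $[-\varepsilon,0]$, the last two terms together lie in $[-\varepsilon,0]$. They are also $O(\varepsilon)$-Lipschitz in $u$ on $U_0$. By (3), the supremum may therefore be restricted to $u=u(g_j)+\Delta$ with $|\Delta|\le K_1\varepsilon$, for any sufficiently large constant $K_1$.

On this range, Taylor expansion turns (4) into
$$h_j+f_jH(-w)+\tfrac12\nu_jRw^2-\tfrac12|h_{uu}|\Delta^2-f_uRw\Delta+O(\varepsilon e+\varepsilon^3).$$
The quadratic in $\Delta$ peaks inside the range, with maximum $f_u^2R^2w^2/(2|h_{uu}|)$. Hence
$$W_j(J,-w)=h_j+f_jH(-w)+\tfrac12\nu_jRw^2+\psi_j^2f_j(1-f_j)R^2w^2+O(\varepsilon e+\varepsilon^3).\tag{5}$$

*Step 2: first order.* By (5), $|W_j(J,-w)+Fw|\le\frac34e+K_2\varepsilon^2$ for a constant $K_2$. Stopping pays $-w\le-Fw$, so the same bound holds for $|W(J,-w)+Fw|$. For the empty set we may take $e=0$. Provided $4K_2\varepsilon\le1$, induction gives
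$$|W(J,-w)+Fw|\le4K_2\varepsilon^2\qquad(0\le w\le\varepsilon),$$
and the same bound for each $W_j$. If $w\ge\varepsilon/2$, then $(1-F)w\ge\varepsilon/8$. For small $\varepsilon$, it follows that $W_j(J,-w)\ge-w+\varepsilon/10$.

*Step 3: second order.* By Step 2, the error in (5) is $O(\varepsilon^3)$. Also, for $w\in[\varepsilon/2,\varepsilon]$, we have $W=\max_jW_j$ for every nonempty subset of $J$. Iterate (5) at this $w$. Since $f_k\le3/4$, the errors sum geometrically. Up to $O(\varepsilon^3)$, the value $W_j(J,-w)$ is thus the maximum, over orderings starting with $j$, of
$$-Fw+\sum_kP_k\Big[h_k+\tfrac12\nu_kR_kw^2+\psi_k^2f_k(1-f_k)R_k^2w^2\Big].$$
Substituting $P_kR_k=F/f_k$ completes the proof. □

## Appendix B Proofs of the Main Results

### B.1 Proof of Proposition 1

Call an ordering exact if its set $Z$ is exact. We have $\cosh\theta-1\ge\theta^2/2$ and $F\ge(\delta/4)^{n+1}$. The middle term of (1) therefore costs an inexact ordering at least $6\eta\varepsilon^2$ more than an exact one. The last term lies in $[0,3\eta\varepsilon^2]$. Every exact ordering thus beats every inexact one by at least $3\eta\varepsilon^2$.

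Among exact orderings, only $2P_A+P_B$ varies. The gap immediately after the level gap has weight $\bar P=P_0f_0=Fe^{T-t}\le3/4$, which is the same in all of them. There are two kinds of exact ordering.

- If $Z$ omits $A$, the best value of $2P_A+P_B$ is $2+\bar P$. It is attained with $A$ first and $B$ immediately after the level gap. If $A$ is not first, the value is at most $3/2+\bar P$.
- If $Z$ omits $B$, the best value is $1+2\bar P$, attained with $B$ first. If $B$ is not first, the value is at most $3/4+2\bar P$.

Since $(2+\bar P)-(1+2\bar P)\ge1/4$, the gap named in the proposition leads every other starting gap by at least $\eta\varepsilon^2/4$ in $\Omega$. By Lemma 3, its lead in $W_j$ is at least $\eta\varepsilon^2/4-O(\varepsilon^3)$.

Finally, consider rounding. Couple original and rounded experiments through the same standard normal variables. Each outcome changes by $O(\varepsilon^5)$ in $L^1$, uniformly in $u$. Since $W$ is 1-Lipschitz, induction shows that every reduced value changes by
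$$O(n\varepsilon^5)=O(\varepsilon^4).\tag{6}$$
For small $\varepsilon_0$, the lead remains at least $\eta\varepsilon^2/8$. Lemma 3 rules out stopping. Lemma 1 rules out spacers and transfers the lead to $Q$. □

### B.2 Proof of Theorem 1

*Step 1: equations.* Introduce a Boolean variable for each input and each gate, and one slack variable per gate. Let $v\le2|\mathcal C|$ be the number of variables. Each variable $x$ gets two sloped gaps, $x^+$ and $x^-$. We use the same symbols for the indicators that these gaps belong to $Z$.

Let $i_k$ be the binary digits of $i$, and let $x_k$ be the corresponding input variables. Impose the following equations, numbered from zero in the order listed:

- $x_k^-=1-i_k$, for $k=0,\dots,p-1$;
- $x^++x^-=1$, for every variable $x$;
- $x^++y^++2z^++a^+=3$, for every gate with inputs $x,y$, output $z$ and slack $a$.

The gate equation can be met by a choice of slack exactly when $z=\mathrm{NAND}(x,y)$. Solutions therefore correspond to evaluations of $\mathcal C$ on $i$, one for each choice of auxiliary bits. Every solution has $|Z|=v$.

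*Step 2: sizes.* Let $q=O(|\mathcal C|)$ be the number of equations. Let $N_j$ be the integer whose $k$th decimal digit is the coefficient of gap $j$ in equation $k$. Encode the right-hand sides in the same way. This gives $M-M_i$, where $M$ does not depend on $i$ and $M_i=\sum_ki_k10^k$.

The coefficients in each equation sum to at most five, so there are no carries. Hence $Z$ is a solution if and only if $N(Z):=\sum_{j\in Z}N_j=M-M_i$. Set
$$\theta=r10^{-q},\qquad\kappa_j=\bar\kappa+\theta N_j,\qquad T=v\bar\kappa+\theta M,\qquad t_i=\theta M_i.$$
Then
$$\kappa(Z)-T+t_i=(|Z|-v)\bar\kappa+\theta\big(N(Z)-M+M_i\big).$$
The second term is a multiple of $\theta$ of absolute value at most $r$, and $\bar\kappa>5r$. The exact sets are therefore the solutions, and every other set misses the target by at least $\theta$.

*Step 3: conclusion.* Let $o$ be the output variable, and put $A=o^-$ and $B=o^+$. Some exact set omits $A$ if and only if $\mathcal C$ accepts $i$. Apply Proposition 1 with rational $\eta$ and $\varepsilon$ of size $2^{-O(|\mathcal C|)}$, chosen independently of $i$. This proves (ii).

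Only $\rho_i=-\varepsilon e^{-t_i}$ depends on $i$. Consecutive values increase by at least $\varepsilon\theta/2$, so rounding preserves their order. This proves (i). Lemma 2, with rounding to within $\varepsilon^5$, gives (iii). □

### B.3 Proof of Theorem 2

Put $M=100(d+1)$, $\theta=r/(2M)$, $T=2\bar\kappa+\theta M$, $t=0$ and $n=d+3$. Fix $\eta$ and $\varepsilon$ as in Proposition 1. For $x$ on the boundary of the cube $[-1,1]^{d+1}$, give the sloped gaps other than $A$ and $B$ the sizes
$$\kappa_j=\bar\kappa+\theta(10j+x_j),\qquad j=1,\dots,d+1.$$
The outside data depend continuously on $x$, and they do not depend on the sizes of $A$ and $B$.

The Borsuk–Ulam theorem states that every continuous map from the $d$-sphere to $\mathbb R^d$ takes the same value at some pair of antipodal points [Matoušek, 2003]. By radial projection, there is an $x$ such that $x$ and $-x$ yield the same value of $\Sigma$. Exchanging them if necessary, we may assume that $x_k=1$ for some $k$. In both states, set
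$$\kappa_A=\bar\kappa+\theta(M-10k+1),\qquad\kappa_B=\bar\kappa+\theta(M-10k-1).$$

Sets of cardinality other than two miss $T$ by more than $\theta$. So do $\{A,B\}$ and all pairs of outside gaps. A pair consisting of $A$ or $B$ and some $j\ne k$ misses by at least $8\theta$.

At $x$, the pair $\{k,B\}$ is exact and $\{k,A\}$ misses by $2\theta$. At $-x$, their roles are reversed. By Proposition 1, $A$ is uniquely optimal at $x$ and $B$ is uniquely optimal at $-x$. □

### B.4 Proof of Theorem 3

*Part (i).* Apply Theorem 1 with $p=0$, so that all inputs are auxiliary. The state has at least $|\mathcal C|$ gaps. Gap $A$ is optimal if $\mathcal C$ is satisfiable, and gap $B$ otherwise, by margin $2^{-O(|\mathcal C|)}$. Circuit satisfiability is NP-complete.

*Part (ii).* It is #P-hard to compute the number $N^*$ of inputs accepted by a circuit with $p$ inputs and no auxiliary bits [Valiant, 1979]. By adding an input that must be zero, we may assume that $2^p-1$ is rejected. We recover $N^*$ from four values of $V$. The idea is that one experiment randomizes the outside option, and so averages over targets.

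*Step 1: the subset sums.* Take the equations of Section B.2 without the first $p$. Add two variables $\beta$ and $\gamma$, their pairing equations, and the equation
$$\beta^++o^-+\gamma^+=1.$$
This always permits $\beta=0$, and it permits $\beta=1$ exactly when the output is 1.

Define $v,q,N_j,M$ for this system as before. Multiply $M$ and every $N_j$ by $2^{p+4}$. Then add $2^{k+2}$ to the weight of each $x_k^+$, and add $2$ to the weight of $\beta^+$. Over solutions, $N(Z)-M$ ranges over
$$\mathcal D=\{4i:0\le i<2^p\}\cup\{4i+2:i\text{ is accepted}\}.$$
Let $X=4(2^p-1)$. For every other set, $N(Z)-M$ is at distance more than 2 from $[0,X]$.

Set $\theta=r10^{-q-2p-4}$, $\kappa_j=\bar\kappa+\theta N_j$ and $T=v\bar\kappa+\theta(M+X)$. Take $\eta=0$ and $\varepsilon=2^{-K|\mathcal C|}$, with $K$ a large constant. Let $J$ be the resulting main gaps.

For $t\in[0,\theta X]$, put $D(t)=\min_Z|\kappa(Z)-T+t|$. Sets with $|Z|\ne v$ miss by at least $4r$. Hence $D(t)$ is $\theta$ times the distance from $X-t/\theta$ to $\mathcal D$. Over a cell $[4i,4i+4]$, the squared distance integrates to $4/3$ if $i$ is accepted and to $16/3$ otherwise. Therefore
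$$\int_0^{\theta X}D(t)^2\,dt=\theta^3\big(\tfrac43X-4N^*\big).\tag{7}$$
By Lemma 3 and (1), with $w=\varepsilon e^{-t}$,
$$W(J,-w)=E(w)-2\varepsilon^2FGe^{-T-t}\big(\cosh D(t)-1\big)+O(\varepsilon^3),\tag{8}$$
where $E$ is a quadratic polynomial whose coefficients are computable in polynomial time.

*Step 2: an integrating experiment.* Add a main gap $*$ with triple $(0,\bar\kappa,0)$, which corresponds to $\alpha_*=1-f_*\ge1/4$. Not placing it first lowers the term $\varepsilon^2\alpha_*P_*$ of $\Omega$ by at least $\varepsilon^2/16$. After telescoping, the other order-dependent terms vary by at most $2r^2\varepsilon^2\le\varepsilon^2/200$. By Lemma 3, gap $*$ is sampled first for every $w\in[\varepsilon/2,\varepsilon]$.

Its endpoints are equal and $W(J,(-w)\vee y)$ is convex in $y$. The midpoint, which maximizes variance, is therefore an optimal location. Let $\phi$ be the density of the midpoint payoff $Y$. Since $h_*=0$,
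$$W(J\cup *,-w)=\delta\,\mathbb P(Y<-w)\,W(J,-w)+\delta\int_{-w}^0W(J,y)\phi(y)\,dy.\tag{9}$$

*Step 3: recovering the count.* Let $w_1=\varepsilon e^{-\theta X}$. By Lemma 1 and (6), four evaluations of $V$ at rational states give $W(J,-w)$ and $W(J\cup*,-w)$ for $w\in\{w_1,\varepsilon\}$, to within $O(\varepsilon^4)$. Subtracting the two instances of (9), we obtain
$$I=\int_{w_1}^{\varepsilon}\big(E(w)-W(J,-w)\big)\phi(-w)\,dw$$
to within $O(\varepsilon^4)$.

Substitute (8) and change variables to $t$. We have $e^{-2t}\in[1-2\theta X,1]$ and $\phi(-w)=\phi(0)(1+O(\varepsilon))$. Since $D\le2\theta$, we also have $D^2\le2(\cosh D-1)\le(1+\theta^2)D^2$. By (7),
$$\left|\frac{I}{\varepsilon^3FGe^{-T}\phi(0)\theta^3}-\Big(\tfrac43X-4N^*\Big)\right|\le\tfrac43X\big(2\theta X+\theta^2+O(\varepsilon)\big)+O\Big(\frac{\varepsilon e^T}{F\theta^3}\Big).$$
For large $K$, the right side is below one, even after allowing for the error in $I$. This determines the integer $N^*$. □

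### B.5 Proof of Remark 1

Append a spacer whose right endpoint has payoff $-\varepsilon^{-4}$, and start the frontier there. With $\bar c=c/(1-\delta)$, the objective equals
$$\mathbb E\big[\delta^\tau(m(S_\tau)+\bar c)\big]-\bar c,$$
and $m+\bar c>0$ throughout, so delay is harmful.

Given any policy, simulate its experiments beyond the initial frontier on an independent path, without spending time on them. The only possible loss comes from not collecting a payoff found there.

Let $\Gamma_t$ be the largest rise of $\Psi$ above the frontier payoff over the stretch covered by $t$ frontier steps. The moment assumption and Doob's inequality give $\mathbb E\Gamma_t^2=O(t^2)$, where constants now also depend on the drift and the step law. The expected loss is therefore at most
$$\sum_t\delta^t\,\mathbb E\big(\Gamma_t-\varepsilon^{-4}+1\big)^+=O(\varepsilon^4).$$
The frontier thus changes $V$ and each gap's $Q$-value by $O(\varepsilon^4)$. Starting at the frontier yields at most $-c+\delta V+O(\varepsilon^4)$, which is below $V-c/3$. The proofs of Theorems 1 and 3 tolerate errors of order $\varepsilon^4$. □
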